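# Which Excitation Survives the LTI Filters of I-DREM MRAC: Exact Rank and a Gram-Determinant Bound

Claude

*Autonomous unpublished manuscript*

*Abstract*—I-DREM model reference adaptive control starts to adapt only when the determinant ω of a matrix of filtered plant signals becomes non-zero. We ask what rank of this matrix is guaranteed by the excitation of the regressor. For a controllable LTI plant with $n$ states and $m$ independent inputs, and for any distinct filter poles, the answer is $\kappa+1$ out of $n+m$, where κ is the controllability index. For $m=1$, a bounded filtered regressor is therefore persistently exciting if and only if ω is. If such a plant starts at rest and the regressor has $s\ge1$ bounded derivatives, the energy of ω on a longer window is at least a constant times the Gram determinant of the regressor to the power $1+2n/s+\varepsilon$. The limiting exponent 1 is optimal. For $m\ge2$ and any invertible initial feedforward gain, there is a smooth setpoint that excites the regressor persistently while ω stays identically zero.

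## I. Introduction

The I-DREM scheme of Glushchenko, Petrov and Lastochkin [1] is a model reference adaptive control (MRAC) system for plants with an unknown input matrix. Its regressor consists of the plant state and the control action. As in dynamic regressor extension and mixing (DREM) [2], the regressor is passed through a bank of first-order filters, and the determinant ω of the resulting square matrix drives the adaptation. The convergence theorem of [1] assumes that ω is initially exciting (IE). This assumption is essential, because the controller is frozen as long as ω is zero. Remark 1 of [1] infers it from the excitation of the regressor, on the grounds that the filters are stable and distinct. The literature leaves three gaps in such a step.

The first gap concerns the poles. An example with a second-order filter in [2] shows that a persistently exciting (PE) regressor can give $\omega\equiv0$. The closest positive result is due to Yi and Ortega [3]. They use one more filter than there are parameters, with complex poles outside a null set that depends on the regressor. They also point out that no guarantee is available for a square bank.

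The second gap concerns the signals. The PE result of [3] requires a smooth regressor whose Wronskian matrix is uniformly non-singular on recurring intervals. Aranovskiy et al. [4] treat SISO identification under periodic inputs. Signals of an adaptive loop need not be of either kind.

The third gap concerns the level of excitation. Lower bounds are known for Kreisselmeier's time-varying extension, which preserves the excitation of every regressor [5]. An extension of that type is used in the later design [6]. For an LTI bank we know of no bound in terms of the Gramian of a non-periodic regressor.

The regressor of [1], however, is a complete trajectory of a linear plant. This suggests the question studied here: *what rank of the extended regressor does the plant structure guarantee?* The *contribution* is an exact answer, valid for all distinct poles and for non-periodic, non-smooth inputs.

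1. Excitation of a bounded regressor passes to the minors of order $\kappa+1$. This holds for PE from any initial state. From rest it holds on every interval, with a power-law bound on a longer window (Theorem 1, Corollary 1).
2. All larger minors can vanish identically under PE (Theorem 2).

Remark 1 of [1] is thus true for single-input plants that start at rest, and false for every multi-input plant. The main tool is a lower bound, with almost optimal exponent, for the Hankel determinant of derivatives of a non-analytic function (Lemma 2).

## II. Excitation in I-DREM MRAC

### A. Setting

Consider the plant and the control law of [1]:

$$\dot x=Ax+Bu,\qquad u=\hat k_r(\hat k_xx+r). \tag{1}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, the pair $(A,B)$ is controllable, and $B$ has full column rank. The setpoint $r$ and the input $u$ are measurable and locally bounded. Put $q=n+m$ and $p=d/dt$. The regressor is $\varphi=[x^T\ \ {-u^T}]^T$, and

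$$\varphi_f=\frac{1}{p+l}\varphi,\qquad \Phi=\Big[\varphi_f\ \ \ \frac{\alpha_1}{p+\beta_1}\varphi_f\ \ \cdots\ \ \frac{\alpha_{q-1}}{p+\beta_{q-1}}\varphi_f\Big]^T,\qquad \omega=\det\Phi. \tag{2}$$

The constants $l,\alpha_i,\beta_i$ are positive, the $\beta_i$ are distinct, and the filters have zero initial states. We need only one property of the adaptive laws in [1]: the gains keep their initial values as long as

$$\Omega(t)=\int_0^te^{-\sigma_0t'}\omega^2(t')\,dt'$$

is zero. Here $\sigma_0>0$ is the memory factor.

For an interval $I$ let $G(I)=\int_I\varphi_f\varphi_f^T$. The regressor $\varphi_f$ is IE if $G([0,t])>0$ for some $t$. It is PE if, for some $T$, the matrices $G([t,t+T])$ are positive definite uniformly in $t\ge0$. The same terms apply to scalar signals.

Let $\kappa=\kappa_1\ge\dots\ge\kappa_m\ge1$ be the controllability indices, whose sum is $n$. Put $d=\kappa+1$, and let $\omega_d$ be the Euclidean norm of the vector of all $d\times d$ minors of Φ. If $m=1$, then $d=q$ and $\omega_d=|\omega|$. If $m\ge2$, then $d\le q-2$.

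The plant starts *at rest* if $x(0)=0$. In that case all signals are extended by zero to $t<0$.

### B. Reduction to a Hankel determinant

By the Brunovský form [7], there is an invertible $q\times q$ matrix $S$ such that φ is a plant trajectory if and only if

$$S\varphi=\big(y_1,\dots,y_1^{(\kappa_1)},\ \dots,\ y_m,\dots,y_m^{(\kappa_m)}\big)^T \tag{3}$$

for some scalar functions $y_1,\dots,y_m$. For a scalar function $z$ define

$$H_k=\big[z^{(i+j)}\big]_{i,j=0}^{k-1},\qquad \tau_k=\det H_k,\qquad\tau_0=1 .$$

**Lemma 1.** *Let the plant start at rest. Let $y$ be the first entry of $S\varphi_f$, let $D(p)=\prod_{i=1}^{\kappa}(p+\beta_i)$, and let $z=y/D(p)$. Then the first $d$ entries of $S\varphi_f$ are $y,\dots,y^{(\kappa)}$. The upper left $d\times d$ block of $\Phi S^T$ equals $UH_d$, where $U$ is constant and invertible. In particular, $\omega_d\ge c|\tau_d|$ for a constant $c>0$.*

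*The proof is given in Part A of the Appendix.*

### C. Functions with a small Hankel determinant

For a polynomial $a$, let $|a|$ be the Euclidean norm of its coefficients. Write $\|g\|_{k,I}^2=\sum_{i\le k}\int_I|g^{(i)}|^2$.

**Lemma 2.** *Let $\kappa\ge1$, $d=\kappa+1$, and let $z\in W^{2\kappa,\infty}_{loc}$ be real.*

*(a) If $\tau_d=0$ a.e. on a compact interval, then $a(p)z=0$ on that interval for some real polynomial $a\ne0$ of degree at most κ.*

*(b) For all $T,\varepsilon>0$ there are $c>0$ and $T'\ge T$, depending only on $\kappa,T,\varepsilon$, with the following property. Suppose that $|z^{(i)}|\le1$ on $[-T',T']$ for $i\le2\kappa$. Suppose also that numbers $1\ge\delta_0\ge\dots\ge\delta_\kappa>0$ satisfy*

$$\|a(p)z\|_{k,[0,T]}\ge\delta_k|a|\quad\text{for all real }a\text{ of degree }k,\quad 0\le k\le\kappa. \tag{4}$$

*Then*

$$\|\tau_d\|_{L_2(-T',T')}\ge c\,(\delta_0\delta_1\cdots\delta_\kappa)^{1+\varepsilon}. \tag{5}$$

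*The proof is given in Part B of the Appendix.*

Part (a) is a differential form of Kronecker's theorem on Hankel matrices [8], and no novelty is claimed for it. Part (b) is the new estimate. Replacing $z$ by $\rho z$ with $\rho\to0$ shows that its exponent cannot be less than 1.

### D. Excitation that is always preserved

**Theorem 1.** *Let the plant start at rest.*

*(a) If $G(I)>0$ on a compact interval $I$, then $\int_I\omega_d^2>0$.*

*(b) Let $T,\varepsilon>0$ and let $s\ge0$ be an integer. There are $c>0$ and $T'\ge T$, depending only on $T,\varepsilon,s$, the plant and the filters, such that the following holds for every input and every $t$. Suppose that $|\varphi_f|\le1$ up to time $t+T'$. Suppose also that on $[t-T',t+T']$ we have $\varphi_f\in W^{s,\infty}$ and $|\varphi_f^{(i)}|\le1$ for $i\le s$. Let $\lambda_1\le\dots\le\lambda_q$ be the eigenvalues of $G([t,t+T])$. Then*

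$$\int_{t-T'}^{t+T'}\omega_d^2\ \ge\ c\,\lambda_1^{\,d\frac{2\kappa+s}{\kappa+s}+\varepsilon}, \tag{6}$$

*and, if $s\ge1$,*

$$\int_{t-T'}^{t+T'}\omega_d^2\ \ge\ c\,(\lambda_1\cdots\lambda_d)^{1+\frac{2\kappa}{s}+\varepsilon}. \tag{7}$$

*The proof is given in Part C of the Appendix.*

If φ is bounded, the hypotheses hold with $s=1$ after scaling, because $\dot\varphi_f=\varphi-l\varphi_f$. The exponent in (6) is then $2\kappa+1+\varepsilon$.

**Corollary 1.** *Let $x(0)$ be arbitrary and let $\varphi_f$ be bounded. If $\varphi_f$ is PE, then $\omega_d$ is PE. If $m=1$, then $\varphi_f$ is PE if and only if ω is PE.*

**Corollary 2.** *Let $m=1$, $x(0)=0$ and $\hat k_r(0)\ne0$. If the loop is defined on $[0,t]$ and $r$ is not a.e. zero there, then $\Omega(t)>0$.*

So for such loops the excitation hypothesis of [1] holds for every non-zero setpoint. For $m=1$ the product in (7) is $\det G([t,t+T])$. The next statement shows that this is the right quantity to compare with.

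**Proposition 1.** *For any locally bounded signal φ in (2),*

$$\int_0^t\omega^2\ \le\ q\prod_{i=1}^{q-1}\frac{\alpha_i^2}{2\beta_i}\cdot\det G([0,t]).$$

*The corollaries and Proposition 1 are proved in Part D of the Appendix.*

**Remark 1.** When the input is multiplied by $\rho\to0$, the left side of (6) and (7) scales as $\rho^{2d}$ and each $\lambda_i$ scales as $\rho^2$. Hence the exponents in (6) and (7) cannot be less than $d$ and 1, respectively. These are their limits as $s\to\infty$ and $\varepsilon\to0$.

**Remark 2.** The proof of Theorem 1 uses only the chain $y,\dots,y^{(\kappa)}$. It therefore covers SISO identification with zero initial conditions. Take a plant $b(p)/a(p)$ with $\deg b<\deg a=n$ and $a,b$ coprime, and a stable filter $1/\Lambda(p)$ of order $n$. The usual regressor has the entries $p^ia(p)y$ and $p^ib(p)y$ for $i<n$, where $y=u/(a\Lambda)(p)$. By Sylvester's resultant theorem, it is an invertible linear image of $(y,\dots,y^{(2n-1)})$. With this regressor as $\varphi_f$ and $d=q=2n$, PE of a bounded regressor passes to ω for all distinct poles, without the periodicity assumed in [4].

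### E. Excitation that can be lost

**Theorem 2.** *Let $m\ge2$ and $x(0)=0$, and let $\hat k_r(0)$ be invertible. Let $\hat k_x(0)$ and the constants in (2) be arbitrary.*

*(a) For every $T>0$ there is a smooth $T$-periodic setpoint for which $x$ and $u$ are $T$-periodic, $\varphi_f$ is PE, and $\operatorname{rank}\Phi(t)\le\kappa+1$ for all $t$. Hence $\omega\equiv0$, and the gains never change.*

*(b) Suppose that $A+B\hat k_r(0)\hat k_x(0)$ has an eigenvalue with positive real part. Then there is a smooth setpoint of compact support for which $\varphi_f$ is IE, $\omega\equiv0$, and $x$ is unbounded.*

*The proof is given in Part E of the Appendix.*

Together with Corollary 1, this shows that the guaranteed rank is exactly $\kappa+1$. The construction places Peano's idea of functions with disjoint supports and zero Wronskian [9] inside the loop. The setpoint depends on the plant and on the poles, so it does not conflict with the genericity result of [3].

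## III. Examples

All three examples are analytical.

*1) The plant simulated in* [1]. There $A=\begin{bmatrix}1&1\\4&2\end{bmatrix}$, $B=I$, $\hat k_x(0)=0$, $\hat k_r(0)=-8I$, $l=100$ and $\beta_i=i$. Thus $\kappa=1$ and $q=4$. Let $z_1,z_2$ be smooth periodic pulse trains with disjoint supports in $t>0$, and put

$$x=(p+100)(p+1)(p+2)(p+3)\begin{bmatrix}z_1\\z_2\end{bmatrix},\qquad r=-\tfrac18(\dot x-Ax).$$

The regressor is PE, but Φ never has rank above 2. Since $A$ has the eigenvalue $(3+\sqrt{17})/2>0$, Theorem 2(b) applies as well.

*2) Theorem 1(a) needs the start at rest.* Choose $\nu>0$ with $\tan\nu=\nu\tanh1$. Take the plant $\ddot y+4\dot y+(4+\nu^2)y=u$ with $x=(y,\dot y)^T$, and let $(l,\beta_1,\beta_2)=(1,2,3)$. On $[0,2]$ let $u=0$ and $y=e^{-2t}\sin\nu(t-1)$. For $t>2$ let $u=y$.

The components of φ are linearly independent on $[0,3]$, so $\varphi_f$ is IE. The rows of Φ are fixed combinations of $\varphi^T/(p+b)$ for $b=1,2,3$. At $t=2$, the signal $y/(p+b)$ is proportional to $\int_{-1}^1e^{(b-2)\sigma}\sin\nu\sigma\,d\sigma$. By the choice of ν, this vanishes for all three values of $b$. The third column of Φ is therefore zero up to $t=2$, and equal to minus the first column afterwards. Hence $\omega\equiv0$.

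*3) Theorem 1(b) needs the longer window.* Let $n=m=1$, and on $[1,3]$ let $z=N^{-2-s}e^{-N}\cosh N(t-2)$. Cut $z$ off smoothly within distance $1/N$ outside this interval. Its derivatives up to order $2+s$ are bounded uniformly in $N$. As $N\to\infty$, the least eigenvalue of $G([1,3])$ is at least $cN^{-3-2s}$. Yet $\tau_2=N^{-2-2s}e^{-2N}$ on $[1,3]$, so no power-law bound holds on the same window.

## IV. Conclusion

The filter bank of I-DREM MRAC guarantees rank $\kappa+1$ and no more, whatever distinct poles are chosen. For single-input plants this is full rank. The bank then preserves PE of bounded regressors, and from rest it preserves excitation on every interval. For multi-input plants, excitation of ω is a separate assumption, which an extension of Kreisselmeier's type [5] avoids.

The results are worst-case and noise-free. The constants in (6) and (7) have not been optimized, and the best exponents for finite $s$ remain open.

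## Appendix

Throughout, $C$ and $c$ denote positive constants that may change from line to line.

### A. Proof of Lemma 1

The zero extension of φ is a plant trajectory on the whole line. The filters are convolutions and commute with $p$, so $\varphi_f$ also has the form (3).

Put $M_0=D$ and $M_i=\alpha_iD/(p+\beta_i)$ for $1\le i\le\kappa$. With indices starting from zero, the $(i,j)$ entry of $\Phi S^T$ is $M_i(p)z^{(j)}$ for $i,j\le\kappa$. Evaluation at the distinct points $-\beta_i$ shows that $M_0,\dots,M_\kappa$ form a basis of the polynomials of degree at most κ. Their coefficient matrix is the required $U$. The last claim follows from the Cauchy–Binet formula. ∎

### B. Proof of Lemma 2

**Step 1: identities.** Fix $1\le k\le\kappa$ and an interval on which $\tau_k\ne0$. Write $H=H_k$, and let $\mathbf e$ be the last unit vector of $\mathbb R^k$. Define

$$v=(z^{(k)},\dots,z^{(2k-1)})^T,\quad \gamma=H^{-1}v,\quad w=H^{-1}\mathbf e,\quad h=\frac{\tau_{k+1}}{\tau_k},\quad \psi=\frac{\tau_{k-1}}{\tau_k}.$$

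Cramer's rule gives $\psi=\mathbf e^Tw$, and the Schur complement formula gives $h=z^{(2k)}-\gamma^Tv$. Let $K(t)$ be the companion matrix with last row $\gamma^T$. Its characteristic polynomial is $P_t(p)=p^k-\sum_{i<k}\gamma_i(t)p^i$. Then

$$\dot H=KH=HK^T,\qquad \dot\gamma=hw,\qquad \dot w=-K^Tw,\qquad (\ln|\tau_k|)''=h\psi. \tag{B1}$$

The first identity follows row by row and from the symmetry of $H$. It implies the third. Differentiating $H\gamma=v$ gives $H\dot\gamma=\dot v-Kv=h\mathbf e$, which is the second. The fourth follows from $(\ln|\tau_k|)'=\operatorname{tr}K=\mathbf e^T\gamma$. It is the classical Toda identity for Hankel determinants [10].

**Step 2: proof of (a).** Let $k$ be the least index for which $\tau_{k+1}=0$ a.e. on the interval. If $k=0$, then $z=0$. Otherwise $\tau_k$ is continuous and not identically zero.

On a component of $\{\tau_k\ne0\}$, (B1) shows that γ is constant and that $\tau_k$ is a non-zero exponential. It cannot tend to zero at an endpoint, so the component is the whole interval. The first row of $H\gamma=v$ now reads $P_t(p)z=0$, with constant coefficients.

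**Step 3: freezing the coefficients.**

**Lemma 3.** *On $[-L,L]$ let $|z^{(i)}|\le1$ for $i\le2k$, $|\tau_k|\ge\mu>0$ and $|\psi|\le Y$. Suppose that $LY\|h\|_{L_1}\le\frac14$. Put $P=P_0$. Then, for $0<L_0\le L$ and with $C=C(k)$,*

$$\|P(p)z\|_{k,[-L_0,L_0]}\le C(1+L_0)^k\,(C/\mu^2)^{L_0/L}\,|P|\,\|h\|_{L_2(-L,L)}. \tag{B2}$$

*Proof.* Put $K_0=K(0)$ and $\Delta(t)=\gamma(t)-\gamma(0)=\int_0^thw$. Then $K=K_0+\mathbf e\Delta^T$. For a fixed vector ξ define $F(t,\sigma)=w(t)^Te^{K_0\sigma}\xi$. By (B1),

$$(\partial_t+\partial_\sigma)F(t,\sigma)=-\psi(t)\int_0^th(t')F(t',\sigma)\,dt'.$$

The hexagon $X=\{|t|\le L,\ |\sigma|\le L,\ |t-\sigma|\le L\}$ is convex. Together with $(t,\sigma)$ it contains $(0,\sigma)$ and $(t-\sigma,0)$. Integration along the segment from $(t-\sigma,0)$ to $(t,\sigma)$ therefore gives

$$\sup_X|F|\le\sup_t|w(t)^T\xi|+LY\|h\|_{L_1}\sup_X|F|,$$

and hence

$$\sup_X|F|\le2\sup_t|w(t)^T\xi|. \tag{B3}$$

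We first bound $f=P(p)g$, where $g=P(p)z$. The vector $\mathbf g=(g,\dots,g^{(k-1)})^T$ equals $v-H\gamma(0)=H\Delta$, so $\mathbf g(0)=0$. Moreover,

$$g^{(k)}=z^{(2k)}-\gamma(0)^Tv=h+\Delta^Tv=h+\gamma^T\mathbf g .$$

Thus $f=h+\Delta^T\mathbf g$. Since $\dot{\mathbf g}=K_0\mathbf g+\mathbf ef$, we obtain

$$f(t)=h(t)+\int_0^t\Delta(t)^Te^{K_0(t-t')}\mathbf e\,f(t')\,dt'.$$

Here $(t,t-t')\in X$. By (B3) with $\xi=\mathbf e$, the kernel is at most $2Y\|h\|_{L_1}\le1/(2L)$ in modulus. The integral operator then has norm at most $\frac12$ on $L_2(0,L)$ and on $L_2(-L,0)$. Therefore

$$\|f\|_{L_2(-L,L)}\le2\|h\|_{L_2(-L,L)}. \tag{B4}$$

Next we locate the roots $\varrho_1,\dots,\varrho_k$ of $P$. Landau's inequality $\prod\max(1,|\varrho_i|)\le|P|$ gives

$$\prod_i(1+|\varrho_i|)\le2^k|P|. \tag{B5}$$

By Cramer's rule, $|w|$ and $|P|$ are at most $C/\mu$. Since ξ in (B3) is arbitrary, $|e^{K_0^T\sigma}w(0)|\le C/\mu$ for $|\sigma|\le L$. The relation $K_0H(0)=H(0)K_0^T$ then yields

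$$|e^{K_0\sigma}\mathbf e|=|H(0)e^{K_0^T\sigma}w(0)|\le C/\mu.$$

The coefficient vector of $P(p)/(p-\varrho_i)$ is a left eigenvector of $K_0$ for $\varrho_i$. Its last entry is 1, and by (B5) its norm is at most $C/\mu$. Multiplying by it gives $|e^{\varrho_i\sigma}|\le C/\mu^2$ for $|\sigma|\le L$. So $\Lambda=\max_i|\operatorname{Re}\varrho_i|$ satisfies $e^{\Lambda L}\le C/\mu^2$.

Finally, let $Q$ be a monic complex divisor of $P$. The function $Q(p)g$ solves $(P/Q)(p)[Q(p)g]=f$ with zero initial data. If $P/Q$ has degree $j\ge1$, its impulse response is at most $|t|^{j-1}e^{\Lambda|t|}$ in modulus. In all cases,

$$\|Q(p)g\|_{L_2(-L_0,L_0)}\le(1+L_0)^ke^{\Lambda L_0}\|f\|_{L_2(-L,L)} .$$

For $j\le k$, expand $p^j=\prod_{i\le j}\big((p-\varrho_i)+\varrho_i\big)$. This writes $g^{(j)}$ as a combination of the functions $Q(p)g$. By (B5), the moduli of the coefficients sum to at most $2^k|P|$. Together with (B4), this proves (B2). ∎

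**Step 4: choice of scales for (b).** Define

$$\eta=\frac{2\varepsilon}{5d(d+1)},\qquad J=\Big\lceil\frac{d+\varepsilon}{\eta}\Big\rceil+1,\qquad\Theta=6J+1,\qquad T'=\Theta^{dJ}T .$$

From now on, constants depend only on $\kappa,T,\varepsilon$. Put $\Pi=\delta_0\cdots\delta_\kappa$ and $E=\Pi^{-\eta}$. Multiplying all $\delta_k$ by a small constant preserves (4) and changes only $c$ in (5). We may therefore assume that $E$ exceeds any prescribed constant.

Let $N_k(R)=\max_{|t|\le R}|\tau_k(t)|$ for $k\le\kappa$, and let $N_d(R)=\|\tau_d\|_{L_2(-R,R)}$. Define

$$W_k(\delta)=\delta^kE^{-5k(k+1)/2},\qquad V(\delta,R)=\max_{0\le k\le d}\frac{N_k(R)}{W_k(\delta)} .$$

The weights satisfy

$$\frac{W_{k+1}}{W_k}=\delta E^{-5(k+1)},\qquad\frac{W_{k+1}W_{k-1}}{W_k^2}=E^{-5}. \tag{B6}$$

Since $\delta_j\ge\Pi$, we have $W_k(\delta_j)\ge\Pi^{d+\varepsilon}\ge E^{1-J}$. Also $N_0=1$ and $N_k(R)\le C\le E$ for $R\le T'$. Hence $1\le V(\delta_j,R)\le E^J$ for such $R$.

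Put $R_{-1}=T$. For $j=0,\dots,\kappa$ in turn, choose $R_j\in\{R_{j-1},\Theta R_{j-1},\dots,\Theta^{J-1}R_{j-1}\}$ so that

$$V(\delta_j,\Theta R_j)\le E\,V_j,\qquad\text{where } V_j=V(\delta_j,R_j). \tag{B7}$$

This is possible, since otherwise $V(\delta_j,\Theta^JR_{j-1})>E^J$. All radii involved are at most $T'$.

**Step 5: the maximum $V_j$ is attained only at indices $k>j$.** Suppose that it is attained at some $k\le j$, and write $W_i=W_i(\delta_j)$.

If $k=0$, then $V_j=1$. So $|z|\le W_1=\delta_jE^{-5}$ on $[0,T]$, which contradicts (4) for $a=1$.

Let $k\ge1$. Choose $|t_*|\le R_j$ with $|\tau_k(t_*)|=V_jW_k$, and put $L=6JR_j$. The interval $[t_*-L,t_*+L]$ lies in $[-\Theta R_j,\Theta R_j]$. By (B7), on this interval

$$|\tau_{k-1}|\le EV_jW_{k-1},\qquad|\tau_k|\le EV_jW_k,\qquad\|\tau_{k+1}\|_{L_2}\le CEV_jW_{k+1}.$$

Put $\mu=V_jW_k/(3E)$. Consider any $\sigma\le L$ such that $|\tau_k|\ge\mu$ on $[t_*-\sigma,t_*+\sigma]$. On that subinterval, by (B6),

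$$|\psi|\le Y:=3E^2\frac{W_{k-1}}{W_k},\qquad\|h\|_{L_2}\le CE^2\frac{W_{k+1}}{W_k},\qquad LY\|h\|_{L_1}\le\frac CE\le\frac14. \tag{B8}$$

Integrating the last identity in (B1) twice gives

$$\Big|\ln\frac{|\tau_k(t_*+\sigma)\,\tau_k(t_*-\sigma)|}{\tau_k(t_*)^2}\Big|\le\sigma\|h\psi\|_{L_1}\le\frac14 .$$

With the upper bound on $|\tau_k|$, this yields $|\tau_k(t_*\pm\sigma)|\ge e^{-1/4}V_jW_k/E>\mu$. By continuity, the bound $|\tau_k|\ge\mu$ and the estimates (B8) extend to $\sigma=L$.

Apply Lemma 3 with its origin at $t_*$ and with $L_0=2R_j$. Then $[0,T]\subset[t_*-L_0,t_*+L_0]$ and $L_0/L=1/(3J)$. Since $\mu\ge E^{-J}/3$, we have $(C/\mu^2)^{L_0/L}\le E$. The resulting real polynomial $P$ of degree $k$ satisfies

$$\|P(p)z\|_{k,[0,T]}\le CE^3\,\delta_jE^{-5(k+1)}|P|<\delta_j|P|\le\delta_k|P| .$$

This contradicts (4).

**Step 6: conclusion.** For $j<\kappa$, let $k\ge j+1$ attain $V_j$. Since $R_{j+1}\ge R_j$ and $\delta_j\ge\delta_{j+1}$,

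$$V_{j+1}\ge\frac{N_k(R_j)}{W_k(\delta_{j+1})}=V_j\Big(\frac{\delta_j}{\delta_{j+1}}\Big)^k\ge V_j\Big(\frac{\delta_j}{\delta_{j+1}}\Big)^{j+1}.$$

Multiplying these inequalities and using $V_0\ge1$ gives $V_\kappa\ge\Pi/\delta_\kappa^d$. By Step 5, $V_\kappa$ is attained at $k=d$. Therefore

$$N_d(T')\ge V_\kappa\,\delta_\kappa^d\,E^{-5d(d+1)/2}\ge\Pi^{1+\varepsilon}.\qquad∎$$

### C. Proof of Theorem 1

Let $y$ and $z$ be as in Lemma 1. For a polynomial $a$ of degree at most κ,

$$a(p)y=\theta_a^T\varphi_f, \tag{C1}$$

where $a\mapsto\theta_a$ is a fixed injective linear map.

(a) Suppose that $\omega_d=0$ a.e. on $I$. Lemmas 1 and 2(a) give $a(p)z=0$ on $I$ with $a\ne0$. Applying $D(p)$ gives $\theta_a^T\varphi_f=0$ on $I$, so $G(I)$ is singular.

(b) Shift $t$ to zero. We may assume $\lambda_1>0$. The filters are stable, so Φ is bounded up to time $T'$. By Lemma 1, so are $z,\dots,z^{(2\kappa)}$. Differentiating $D(p)z=y$ up to $\kappa+s$ times bounds $z^{(i)}$ on $[-T',T']$ for all $i\le2\kappa+s$. After dividing $z$ by a constant, all these bounds are at most 1.

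Let $a$ have degree $k\le\kappa$, with $|a|=1$, and put $g=a(p)z$. All norms below are taken over $[0,T]$. For $0\le i\le\kappa-k$, the products $ba$ with $\deg b\le i$ form a space of dimension $i+1$. By compactness, $|ba|\ge c|b|$. By (C1),

$$\|\theta_{ba}^T\varphi_f\|_{0}\le C\|b(p)D(p)g\|_0\le C|b|\,\|g\|_{\kappa+i}.$$

The Courant–Fischer theorem now gives

$$\lambda_{i+1}\le C\|g\|_{\kappa+i}^2. \tag{C2}$$

Put $N=2\kappa+s-k$, so that $\|g\|_N\le C$. We use the interpolation inequality [11]

$$\|g\|_j\le C\|g\|_k^{\vartheta}\|g\|_N^{1-\vartheta},\qquad\vartheta=\frac{N-j}{N-k},\qquad k\le j\le N,$$

with $\vartheta=1$ if $N=k$. For $j=\kappa$ we have $\vartheta\ge(\kappa+s)/(2\kappa+s)$. For $j=2\kappa-k$ we have $\vartheta\ge s/(2\kappa+s)$. Since $\|g\|_k\le C$, the exponent ϑ may be replaced by these lower bounds.

Taking $i=0$ and $i=\kappa-k$ in (C2), we find that (4) holds with either of the choices

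$$\delta_k=c\,\lambda_1^{\frac{2\kappa+s}{2(\kappa+s)}}\qquad\text{or, if }s\ge1,\qquad\delta_k=c\,\lambda_{d-k}^{\frac{2\kappa+s}{2s}} .$$

Both sequences are non-increasing in $k$. They are at most 1 for small $c$, because $\lambda_q\le T$. Lemma 2(b), with a suitably smaller ε, and Lemma 1 give (6) and (7). ∎

### D. Proofs of the corollaries and of Proposition 1

*Corollary 1.* By controllability, the trajectory can be extended backwards so that it starts at rest at time $-1$ and has a bounded input on $[-1,0]$. Let $\bar\varphi_f$ and $\bar\Phi$ be the signals (2) for the extended trajectory. They are bounded, and their differences from $\varphi_f$ and Φ tend to zero exponentially.

If $\varphi_f$ is PE, the Gramians of $\bar\varphi_f$ are uniformly positive definite for large $t$. After scaling, (6) with $s=0$ bounds $\int_{t-T'}^{t+T'}\bar\omega_d^2$ from below, uniformly for large $t$. Since $\bar\omega_d^2-\omega_d^2\to0$, the same holds for $\omega_d$. Lengthening the window covers all $t\ge0$.

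Conversely, suppose that $\varphi_f$ is not PE. Then there are times $t_j$ and unit vectors $\theta_j$ with $\int_{t_j}^{t_j+2j}(\theta_j^T\varphi_f)^2\to0$. The filters are stable and their states are bounded, so $\int_{t_j+j}^{t_j+2j}|\Phi\theta_j|^2\to0$. As $|\omega|\le\|\Phi\|^{q-1}|\Phi\theta_j|$, the signal ω is not PE. ∎

*Corollary 2.* Suppose that $\Omega(t)=0$. Then $\omega=0$ a.e. on $[-1,t]$. By Lemmas 1 and 2(a), $z$ solves a non-trivial linear ODE with constant coefficients on $[-1,t]$. It vanishes on $[-1,0]$, hence on $[-1,t]$. So $\varphi_f=0$, and $\varphi=0$ a.e. The gains are still at their initial values, and (1) gives $r=0$ a.e. on $[0,t]$. ∎

*Proposition 1.* Put $G=G([0,t])$. If $G$ is singular, Φ has a constant kernel vector on $[0,t]$ and $\omega=0$. Otherwise the components of $\tilde\varphi=G^{-1/2}\varphi_f$ are orthonormal in $L_2(0,t)$. Bessel's inequality gives $\big|\frac{\alpha_i}{p+\beta_i}\tilde\varphi\big|^2\le\alpha_i^2/(2\beta_i)$ on $[0,t]$. Hadamard's inequality for $\Phi G^{-1/2}$ then gives

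$$\omega^2\le|\tilde\varphi|^2\det G\prod_i\frac{\alpha_i^2}{2\beta_i}.$$

It remains to integrate and use $\int_0^t|\tilde\varphi|^2=q$. ∎

### E. Proof of Theorem 2

Let $\mathcal D(p)=\prod_{i=1}^{q-1}(p+\beta_i)$. Put $M_0=\mathcal D$ and $M_i=\alpha_i\mathcal D/(p+\beta_i)$ for $1\le i\le q-1$.

Take any smooth $z_1,\dots,z_m$ that vanish for $t\le0$. Define φ by (3) with $y_a=(p+l)\mathcal D(p)z_a$. This is a plant trajectory from rest, and the columns of $\Phi S^T$ are

$$\big(M_i(p)z_a^{(j)}\big)_{i=0}^{q-1},\qquad1\le a\le m,\quad0\le j\le\kappa_a. \tag{E1}$$

Put $r=\hat k_r(0)^{-1}u-\hat k_x(0)x$. If the matrix with columns (E1) is singular at all times, then $\Omega\equiv0$. This trajectory, with constant gains, then solves the equations of the adaptive loop.

(a) Choose non-zero smooth functions $z_a$ with pairwise disjoint compact supports in $(0,T)$, and repeat them with period $T$. At any time, the columns (E1) are non-zero for at most one $a$. Hence $\operatorname{rank}\Phi\le\kappa+1<q$.

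A linear relation among the components of $\varphi_f$ on $[0,T]$ has the form $\sum_ab_a(p)\mathcal D(p)z_a=0$ with $\deg b_a\le\kappa_a$. The supports are disjoint, so each term vanishes. A non-zero function of compact support solves no non-trivial linear ODE with constant coefficients, so every $b_a=0$. Thus $G([0,T])>0$, and periodicity gives PE.

(b) On $[0,T]$ use the functions from (a), so that $\varphi_f$ is IE. Let ϱ be an eigenvalue of $A+B\hat k_r(0)\hat k_x(0)$ with $\operatorname{Re}\varrho>0$. Let $x_0$ be an eigenvector, chosen real if ϱ is real. The free motion $x=e^{\varrho t}x_0$ of the frozen loop has the form (3) with $(y_1,\dots,y_m)^T=e^{\varrho t}\nu$ for some $\nu\in\mathbb C^m$.

Choose $\nu_0,\nu_1\in\mathbb R^m$ with

$$\nu_0+\varrho\nu_1=\frac{\nu}{(\varrho+l)\mathcal D(\varrho)} .$$

Let χ be smooth, equal to 0 for $t\le T$ and to 1 for $t\ge T+1$. For $t\ge T$ put

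$$\zeta=\chi\operatorname{Re}e^{\varrho t},\qquad(z_1,\dots,z_m)^T=(\nu_0+\nu_1p)\zeta .$$

Every column (E1) is then a combination of the $\kappa+2$ columns $(M_i(p)\zeta^{(j)})_i$ with $0\le j\le\kappa+1$. Since $\kappa+2<q$, we again have $\omega\equiv0$. For $t\ge T+1$ the state is $x=\operatorname{Re}(e^{\varrho t}x_0)$, which is unbounded, and $r=0$. ∎
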